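# A DIMENSION-FREE REGION OF CONVERGENCE FROM MODIFYING SINGULAR VALUES WHEN THE JACOBIAN IS RANDOM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gay suggested that iterations which modify the small singular values of the Jacobian may converge from a larger region than Newton's method. We prove this for $n$ equations in $n$ unknowns whose Jacobian at a zero $x^*$ has independent $N(0,1/n)$ entries. The nonlinear part (with bounded second and third derivatives) and the starting error are arbitrary, but independent of that matrix.

With any prescribed probability less than one, the iteratively regularized Gauss–Newton method converges to $x^*$ from a distance that does not depend on $n$. The Levenberg–Marquardt method converges from a distance of order $1/\log n$. Both simply halve their tolerance at each step. In the same model, Newton's method and its continuous analogue can fail from distances of order $n^{-1/2}$, and no method identifies $x^*$ reliably from distances beyond a constant.

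The convergence theorems allow any positive singular values $\sigma_1\le\dots\le\sigma_n$, provided the singular vectors are uniformly random. The part usually played by $\sigma_1$ is then played by $\min_j n\sigma_j/j$.

## Contents

1. Introduction
2. Notation and Background
3. Convergence with Modified Singular Values
4. Limits on the Region of Convergence
5. Practical Implications

References

## 1. Introduction

Suppose we wish to find a zero $x^*$ of a smooth mapping $f:\mathbb R^n\to\mathbb R^n$ whose Jacobian $J(x)$ is nearly singular. Gay [1976] replaced $J(x)^{-1}$ by a continuous substitute $\hat J^+(x)$, obtained by modifying the small singular values. He proved convergence under a nondegeneracy assumption, and showed that this assumption cannot hold globally if $f$ has two isolated zeros. He expected nevertheless that $\hat J^+$ would enlarge the region of convergence. We determine how much is gained when $J(x^*)$ is random.

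Take $J(x^*)$ to have independent $N(0,1/n)$ entries, and let the higher derivatives be of order one. The smallest singular value is of order $1/n$, and so is the classical radius of convergence of Newton's method [Traub & Woźniakowski, 1979]. There may be a second zero within a distance of order $n^{-1/2}$, so no theorem covering every point of a ball can go beyond that distance. We show that an iteration using $\hat J^+$ still converges to $x^*$ from most points of a ball of fixed radius. In this model Newton's method falls short of that radius by a factor of order at least $\sqrt n$, and no method improves on it by more than a constant factor.

The iterations themselves are not new. One is due to Levenberg [1944] and Marquardt [1963], the other to Bakushinskii [1992]. The closest earlier analyses come from the theory of ill-posed problems; see [Kaltenbacher, Neubauer & Scherzer, 2008]. They assume either a structural restriction on the nonlinearity, such as the tangential cone condition, or a source condition $x_0-x^*=J(x^*)^Tv$ with $v$ small. In our model the source condition requires $|x_0-x^*|=O(n^{-1/2})$. Analyses based on error bounds [Yamashita & Fukushima, 2001; Ahookhosh et al., 2019] cover whole balls, whose size depends on the constant in the bound.

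Among results on random systems, Chen & Candès [2017] obtain basins of fixed size for quadratic equations, when there are a sufficiently large multiple of $n$ equations. Montanari & Subag [2024] seek an arbitrary zero from a cold start. Here there are exactly $n$ equations and the zero is prescribed.

Section 2 describes the model and collects some known facts. Section 3 contains the convergence theorems, Section 4 the negative results, and Section 5 some remarks on computation.

## 2. Notation and Background

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm of a linear or multilinear mapping. The letters $c$ and $C$ denote positive absolute constants, and $n\ge3$. The iterations below commute with translations, so we take $x^*=0$ and write

$$(1)\qquad f(x)=Ax+N(x).$$

The mapping $N\in C^2$ is fixed. For some $\gamma>0$ and $L\ge0$ it satisfies

$$(2)\qquad N(0)=0,\quad N'(0)=0,\quad \|N''(0)\|\le\gamma,\quad \|N''(x)-N''(0)\|\le L|x|.$$

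The starting point $x_0$ is also fixed, and $r=|x_0|>0$. A random $N$ or $x_0$ that is independent of $A$ is covered by conditioning. We assume

$$(3)\qquad A=U\Sigma V^T,\quad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\quad \sigma_j\ge\rho j/n\quad(1\le j\le n),$$

where $\rho>0$, the $\sigma_j$ are fixed and in increasing order, and $U,V$ are independent Haar distributed orthogonal matrices.

We replace $1/\sigma$ by $\sigma/(\sigma^2+\varepsilon^2)$. Up to a factor 2 in $\varepsilon$, this is choice (19) of [Gay, 1976]. Thus

$$(4)\qquad \hat J^+_\varepsilon(x)=\big(J(x)^TJ(x)+\varepsilon^2I\big)^{-1}J(x)^T .$$

Fix any $\varepsilon_0\ge\rho$ and put $\varepsilon_k=2^{-k}\varepsilon_0$. We study the iteratively regularized Gauss–Newton iteration

$$(5)\qquad x_{k+1}=x_0-\hat J^+_{\varepsilon_k}(x_k)\,[\,f(x_k)+J(x_k)(x_0-x_k)\,]$$

and the Levenberg–Marquardt iteration

$$(6)\qquad x_{k+1}=x_k-\hat J^+_{\varepsilon_k}(x_k)\,f(x_k).$$

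The second is Gay's undamped iteration with a decreasing tolerance. Both reduce to Newton's method when $\varepsilon_k=0$.

We call $A$ *Gaussian* if its entries are independent $N(0,1/n)$. Its singular vectors may then be taken to be Haar distributed and independent of $\Sigma$. For a fixed unit vector $v$, the direction of $A^{-1}v$ is uniform and independent of its length, and $|A^{-1}v|=\sqrt n/|\zeta|$ with $\zeta$ standard normal. We use the following bound of Szarek [1991], in the form given in [Nguyen, 2018, Theorem 1.2].

**(7) Theorem.** If $A$ is Gaussian, then $P(\sigma_j\le\eta j/n)\le(C\eta)^{j^2}$ for $\eta>0$ and $1\le j\le n$. Hence $P(\min_j n\sigma_j/j\le\eta)\le C\eta$. ■

We also need concentration on the orthogonal group [Meckes, 2019, Chapter 5].

**(8) Theorem.** Let $(U,V)$ be uniform on one connected component of $O(n)\times O(n)$, and let $\phi$ be real valued and 1-Lipschitz in the Frobenius metric. Then $\operatorname{Var}\phi\le C/n$, and $P(\phi>E\phi+C\tau/\sqrt n)\le e^{-\tau^2}$ for $\tau>0$. ■

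Kirszbraun's theorem states that a Lipschitz mapping from a subset of one Euclidean space into another extends to the whole space with the same Lipschitz constant. Finally, we record a standard net argument.

**(9) Lemma.** Let $W$ be Haar distributed on $O(n')$. Let $\phi,\psi:\mathbb R^d\times\mathbb R^d\to\mathbb R^{n'}$ be fixed bilinear mappings, and let $\tau^2\ge d$. With probability at least $1-e^{-\tau^2}$,

$$|\langle\phi(a,b),W\psi(a',b')\rangle|\le C\tau\,\|\phi\|\,\|\psi\|/\sqrt{n'}$$

for all unit vectors $a,b,a',b'$. The same holds if $\phi$ or $\psi$ is linear or constant.

*Proof.* The supremum is at most twice the maximum over four $\frac18$-nets, which together give at most $17^{4d}$ choices. For each choice, the value exceeds $u\|\phi\|\|\psi\|$ with probability at most $2e^{-n'u^2/2}$. ■

## 3. Convergence with Modified Singular Values

The error remaining at tolerance $\varepsilon$ should lie mainly in about $n\varepsilon/\rho$ singular directions. It should therefore have length about $r\sqrt{\varepsilon/\rho}$. On a random subspace of that dimension the second derivative has norm only about $\gamma\sqrt{\varepsilon/\rho}$. The product of these two quantities, divided by $\varepsilon$, is $\gamma r/\rho$ for every $\varepsilon$.

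The difficulty is that about $\log n$ ranges of larger singular values also contribute, each by a comparable amount in the worst case. We control them with a norm that measures both the size of each part of a vector and its action through the second derivative. This device is borrowed from paracontrolled calculus [Gubinelli, Imkeller & Perkowski, 2015].

Both iterations commute with orthogonal changes of coordinates. We may thus replace $A$ by $\Sigma$, $N(x)$ by $U^TN(Vx)$, and $x_0$ by $V^Tx_0$. We keep the names $N$ and $x_0$, and put $Q=N''(0)$ in the new coordinates.

We work with pairs $z=(\lambda,x)\in\mathbb R^{2n}$, and call $(\lambda,0)$ and $(0,x)$ the *halves* of $z$. Define the symmetric trilinear form

$$(10)\qquad T(z,z',z'')=\langle\lambda,Q(x',x'')\rangle+\langle\lambda',Q(x,x'')\rangle+\langle\lambda'',Q(x,x')\rangle .$$

Let $T(z,z')$ be the vector representing $T(z,z',\cdot)$, and let $S(\lambda,x)=(\Sigma^{-1}x,\Sigma^{-1}\lambda)$.

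Put $K=\lfloor\log_2n\rfloor$ and $\omega_i=(2^i/n)^{1/2}$. For $0\le i<K$, let $E_i$ consist of the pairs in which $\lambda$ and $x$ are supported on the first $2^i$ coordinates. Let $E_K=\mathbb R^{2n}$ and $E_{-1}=\{0\}$. Let $\Pi_i$ be the orthogonal projection onto $E_i\cap E_{i-1}^\perp$. By (3), $\|\Pi_iS\|\le2/(\rho\omega_i^2)$. For $m<i$ define the seminorm

$$[z]_{i,m}=\max\{\,|T(\Pi_iy,u,u')|:\ y\text{ a half of }z,\ \ u,u'\in E_m\text{ unit vectors}\,\}.$$

Throughout this section $t\ge1$ is fixed.

**(11) Lemma.** With probability at least $1-Ce^{-t^2}$, the following hold for all $0\le i\le K$ and $0\le m<i$:

$$\begin{aligned}
&(12a)&& |T(u,u',u'')|\le C\gamma t\omega_i &&\text{for unit }u,u',u''\in E_i,\\
&(12b)&& |\langle(0,x_0),u\rangle|\le Ctr\omega_i &&\text{for unit }u\in E_i,\\
&(12c)&& [S\,T(y,y')]_{i,m}\le C\gamma^2t^2\rho^{-1}(\omega_m/\omega_i)^{1/2} &&\text{for unit }y,y'\in E_m,\\
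&(12d)&& [S(0,x_0)]_{i,m}\le C\gamma t^2r\rho^{-1}(\omega_m/\omega_i)^{1/2}.
\end{aligned}$$

*Proof.* For (12a), condition on $V$ and apply Lemma (9) to $U$ with $\tau^2=t^22^{i+1}$. For (12b), apply it to $V$ with the same $\tau$.

For (12c), condition on $U$ and on the first $2^m$ columns of $V$. The other columns form a Haar distributed frame in a space of dimension $n-2^m\ge n/2$. Write $T(y,y')=(g_1,g_2)$ and $T(u,u')=(h_1,h_2)$. The vectors $g_1,h_1,Vg_2,Vh_2$ are bilinear functions of their arguments in $E_m$. These functions have norm at most $2\gamma$ and are determined by the conditioning.

Let $D$ be $\Sigma^{-1}$ restricted to the coordinates selected by $\Pi_i$. The two quantities to be bounded are

$$\langle Vh_2,VDg_1\rangle\qquad\text{and}\qquad\langle Vg_2,VDh_1\rangle .$$

The vectors $Dg_1$ and $Dh_1$ are supported outside the first $2^m$ coordinates. Lemma (9), with $\tau^2=4t^22^{(m+i)/2}$, therefore bounds both quantities by $C\gamma t(\omega_m\omega_i)^{1/2}$ times the norm of the bilinear mapping $Dg_1$ (equivalently, $Dh_1$). When (12a) holds, that norm is at most $C\gamma t/(\rho\omega_i)$. This gives (12c).

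The proof of (12d) is the same, with the original starting point in place of $Vg_2$. The exceptional probabilities sum to at most $Ce^{-t^2}$. ■

Given $\varepsilon>0$, define its *level* $\ell$ to be the largest $j\in\{0,\dots,K\}$ with $\rho\omega_j^2\le\varepsilon$, or $0$ if there is none. Thus $\varepsilon<2\rho\omega_\ell^2$ unless $\ell=K$. Halving $\varepsilon$ lowers the level by at most one.

Let $z_{(\ell)}$ be the projection of $z$ on $E_\ell$, and let $z_{(i)}=\Pi_iz$ for $i>\ell$. Put $\theta_i=\omega_\ell/\omega_i=2^{(\ell-i)/2}$ and

$$M=\begin{pmatrix}-\varepsilon I&\Sigma\\ \Sigma&\varepsilon I\end{pmatrix},\qquad R=M^{-1}.$$

The singular values of $R$ are $(\sigma_j^2+\varepsilon^2)^{-1/2}$, and $\|\Pi_i(R-S)\|\le\varepsilon\|\Pi_iR\|\,\|\Pi_iS\|$. Hence

$$(13)\qquad |(Rg)_{(i)}|\le\frac{2|g_{(i)}|}{\rho\omega_i^2}\quad(i\ge\ell),\qquad |((R-S)g)_{(i)}|\le\frac{8\theta_i^2|g_{(i)}|}{\rho\omega_i^2}\quad(i>\ell).$$

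Our norm is

$$(14)\qquad \|z\|_\ell=\max\left\{\max_{i\ge\ell}\frac{|z_{(i)}|}{\theta_i},\ \ \max_{\ell\le m<i}\frac{[z]_{i,m}}{\gamma t\omega_\ell\,(\omega_m/\omega_i)^{1/2}}\right\}.$$

It is the Euclidean norm when $\ell=K$. Passing to a half of $z$ does not increase it. When (12a) holds we have $[z]_{i,m}\le C\gamma t\omega_i|z_{(i)}|$, and also $\theta_i\le(\omega_m/\omega_i)^{1/2}$ for $\ell\le m<i$. It follows that

$$(15)\qquad |z|\le\sqrt2\,\|z\|_\ell,\qquad \|z\|_\ell\le C\max_{i\ge\ell}\frac{|z_{(i)}|}{\theta_i^2},\qquad \|z\|_{\ell-1}\le C\|z\|_\ell .$$

**(16) Lemma.** If (12a–d) hold, then

$$\begin{aligned}
&(17a)&& \|Rg\|_\ell\le C|g|/(\rho\omega_\ell^2)\quad\text{and}\quad\|\varepsilon Rg\|_\ell\le C|g|,\\
&(17b)&& \|R\,T(y,y')\|_\ell\le C\,\frac{\gamma t}{\rho\omega_\ell}\,\|y\|_\ell\,\|y'\|_\ell,\\
&(17c)&& \|\varepsilon R(0,x_0)\|_\ell\le Ctr\min\{1,\sqrt{\varepsilon/\rho}\}.
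\end{aligned}$$

*Proof.* The first bound in (17a) follows from (13) and (15). The second follows from the first if $\ell<K$, and from $\|\varepsilon R\|\le1$ if $\ell=K$.

For (17b), suppose $\|y\|_\ell=\|y'\|_\ell=1$. Put $g=T(y,y')$ and $\beta=\gamma t/(\rho\omega_\ell)$. Fix $s\ge\ell$ and split $g=g'+g''$, where

$$g'=\sum_{\ell\le i,j<s}T(y_{(i)},y'_{(j)}).$$

By (12a), $|g'_{(s)}|\le C\gamma t\omega_s$.

To estimate $g''$ it suffices, by symmetry, to consider the terms with $i\ge s$ and $\ell\le j\le i$. Let $u\in E_s$ be a unit vector and put $m=\max(j,s)$. Then

$$|T(y_{(i)},y'_{(j)},u)|\le C\gamma t\omega_\ell\,\theta_j\,(\omega_m/\omega_i)^{1/2}.$$

This comes from (14) if $m<i$, and from (12a) if $m=i$. Since $\omega_m\le\omega_s/\theta_j$, the right side is at most $C\gamma t\omega_\ell\,\theta_j^{1/2}(\omega_s/\omega_i)^{1/2}$. Summing two geometric series gives $|g''_{(s)}|\le C\gamma t\omega_\ell$.

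Now (13) yields $|(Rg)_{(s)}|\le C\beta\theta_s$, which bounds the first maximum in (14). For $s>\ell$ it also yields

$$(Rg)_{(s)}=(Sg')_{(s)}+\text{a vector of length at most }C\beta\theta_s^2 .$$

By (15), the last vector contributes at most $C\beta$ to the second maximum in (14). For the remaining term, let $\ell\le m<s$. Apply (12c) to each summand of $g'$, with $\max(i,j,m)$ in place of $m$. Since $\omega_{\max(i,j,m)}\le\omega_m/(\theta_i\theta_j)$, we get

$$[Sg']_{s,m}\le C\frac{\gamma^2t^2}{\rho}\Big(\frac{\omega_m}{\omega_s}\Big)^{1/2}\sum_{i,j\ge\ell}(\theta_i\theta_j)^{1/2}\le C\beta\,\gamma t\omega_\ell\Big(\frac{\omega_m}{\omega_s}\Big)^{1/2}.$$

This proves (17b).

If $\ell=K$, then (17c) is immediate, because $\varepsilon>\rho/2$. Otherwise put $\beta'=tr/(\rho\omega_\ell)$. By (12b) and (13), the block $(R(0,x_0))_{(i)}$ has length at most $C\beta'\theta_i$. For $i>\ell$ it differs from $(S(0,x_0))_{(i)}$ by at most $C\beta'\theta_i^3$. Thus (12d) and (15) give $\|R(0,x_0)\|_\ell\le C\beta'$. Multiply by $\varepsilon$ and use $\varepsilon<2\rho\omega_\ell^2\le\rho$. ■

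We next express one step of either iteration in this notation. From the current point $x$, the new point $x^+$ minimizes

$$|f(x)+J(x)(x^+-x)|^2+\varepsilon^2|x^+-p|^2,$$

where $p=x_0$ for (5) and $p=x$ for (6). Put

$$\lambda=\varepsilon^{-1}\big(f(x)+J(x)(x^+-x)\big),\qquad z=(\lambda,x^+),\qquad w=(0,x).$$

The definition of $\lambda$ and the normal equations together say that

$$(18)\qquad z=\varepsilon R(0,p)+R\,\Phi(x,z),$$

where

$$\begin{aligned}\Phi(x,z)&=\big(N'(x)(x-x^+)-N(x),\ -N'(x)^T\lambda\big)\\&=\tfrac12T(w,w)-T(w,z)+\Psi(x,z).\end{aligned}$$

Here $\Psi$ comes from the remainder $N(x)-\frac12Q(x,x)$, so (2) gives $|\Psi|\le L|x|^2(|x|+|z|)$. Define

$$\delta=t^3(\gamma r+Lr^2)/\rho .$$

By (17a) and (17b), for every $\Gamma\ge1$,

$$(19)\qquad \|w\|_\ell\le\Gamma tr\omega_\ell\quad\Longrightarrow\quad\|R\,\Phi(x,z)\|_\ell\le C\Gamma^2\delta\,(\|w\|_\ell+\|z\|_\ell).$$

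We write $\ell_k$ for the level of $\varepsilon_k$, so that $\ell_0=K$. We put $w_k=(0,x_k)$, and let $z_{k+1}$ be the pair produced from $x_k$. We can now prove the main result.

**(20) Theorem.** Assume (1)–(3), and let $t\ge1$ and $\varepsilon_0\ge\rho$. If

$$t^3(\gamma r+Lr^2)\le c\rho,$$

then with probability at least $1-Ce^{-t^2}$ the iterates (5) satisfy

$$(21)\qquad |x_k-x^*|\le Ctr\min\{1,\sqrt{\varepsilon_k/\rho}\}\qquad\text{for all }k\ge0 .$$

*Proof.* Assume (12a–d), and put $\alpha_k=tr\min\{1,\sqrt{\varepsilon_k/\rho}\}$. Then $\alpha_k\le\sqrt2\,tr\omega_{\ell_k}$ and $\alpha_k\le\sqrt2\,\alpha_{k+1}$.

We show by induction that $\|w_k\|_{\ell_k}\le\Gamma\alpha_k$ for an absolute constant $\Gamma\ge1$. For $k=0$ the left side is $r\le\alpha_0$. If the claim holds for $k$, then (17c), (18) and (19) give

$$\|z_{k+1}\|_{\ell_k}\le C\alpha_k+C\Gamma^2\delta\,\big(\Gamma\alpha_k+\|z_{k+1}\|_{\ell_k}\big).$$

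When $\Gamma^3\delta$ is small enough, this implies $\|z_{k+1}\|_{\ell_k}\le C'\alpha_k$ with $C'$ independent of $\Gamma$. By (15), $\|w_{k+1}\|_{\ell_{k+1}}\le C''\alpha_{k+1}$, again with $C''$ independent of $\Gamma$. Choose $\Gamma=\max(1,C'')$, and then choose $c$. The first inequality in (15) gives (21). ■

Iteration (6) needs a further argument. An error committed early remains in the directions of the smallest singular values until the tolerance reaches them. We must show that such errors do not concentrate in those directions.

**(22) Theorem.** Assume (1)–(3), and let $t\ge1$ and $\varepsilon_0\ge\rho$. If

$$t^3(\gamma r+Lr^2)\,\log(n\varepsilon_0/\rho)\le c\rho,$$

then with probability at least $1-Ce^{-t^2}$ the iterates (6) satisfy (21).

*Proof.* Choose an absolute constant $c_1<1$ so small that, by (15) and (17a), $\varepsilon\le c_1\rho/n$ implies $\|\varepsilon Rw\|_0\le\frac14\|w\|_0$. Let $k^*$ be the first index with $\varepsilon_{k^*}\le c_1\rho/n$. Then $k^*\le C\log(n\varepsilon_0/\rho)$, so $k^*\delta$ is as small as we please.

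Put $b_k=tr\omega_{\ell_k}$. Let $\Gamma\ge4$ be an absolute constant, to be chosen before $c$, and let $C_\Gamma$ denote constants depending on $\Gamma$. For $k\le k^*$, let $\Omega_k$ be the set of pairs $(U,V)$ for which (12a–d) hold and $|x_j|\le\Gamma b_j$ for all $j\le k$.

On $\Omega_k$, an induction using (15), (17a), (18) and (19) shows that for $j\le k$,

$$(23)\qquad \|w_j\|_{\ell_j}+\|z_{j+1}\|_{\ell_j}\le C\Gamma b_j,\qquad |x_{j+1}-P_jx_j|\le C_\Gamma\delta\, b_j .$$

Here $P_j=\varepsilon_j^2(\Sigma^2+\varepsilon_j^2I)^{-1}$, so that $P_jx_j$ is the second component of $\varepsilon_jRw_j$.

We first show that $x_k$, written in the singular coordinates, is a $2r$-Lipschitz function of $(U,V)$ on $\Omega_k$. Take two points of $\Omega_k$ at Frobenius distance $\Delta$, and mark quantities belonging to the second with primes. If $\Delta>\Gamma t\omega_{\ell_k}$, then $|x_k-x_k'|\le2\Gamma b_k\le2r\Delta$.

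Suppose instead that $\Delta\le\Gamma t\omega_{\ell_k}$. Since $\|T-T'\|\le C\gamma\Delta$, the two versions of the norm (14) agree within a factor $C_\Gamma$ at every level $\ell_j\ge\ell_k$. We use the unprimed version throughout.

On the set $|x|,|z|\le\alpha$, assumption (2) shows that $\Psi$ is $CL\alpha^2$-Lipschitz and that

$$|\Phi-\Phi'|\le C(\gamma\alpha^2+L\alpha^3)\Delta .$$

We apply these bounds with $\alpha=C_\Gamma b_j$. Put $d_j=|x_j-x_j'|$ and $D_j=\|w_j-w_j'\|_{\ell_j}$. Let $e_j$ be the $\ell_j$-norm of the difference between the last terms of (18) for the two points. By (17a), (17b) and (23),

$$e_j\le C_\Gamma\delta\,\big(D_j+\|z_{j+1}-z'_{j+1}\|_{\ell_j}+r\Delta\big),\qquad \|z_{j+1}-z'_{j+1}\|_{\ell_j}\le Cd_j+e_j .$$

Since $\|P_j\|\le1$, it follows that

$$e_j\le C_\Gamma\delta(D_j+r\Delta),\qquad d_{j+1}\le d_j+\sqrt2\,e_j,\qquad D_{j+1}\le C(d_j+e_j).$$

Initially $d_0=D_0\le r\Delta$. Induction now gives $D_j\le Cr\Delta$ and $d_j\le(1+jC_\Gamma\delta)r\Delta\le2r\Delta$ for $j\le k$, as claimed.

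Next we use symmetry. Let $H$ be a diagonal matrix with entries $\pm1$ and determinant 1. Replacing $(U,V)$ by $(UH,VH)$ leaves the original system unchanged. It preserves $\Omega_k$ and replaces $x_k$ by $Hx_k$.

Extend $x_k$ from $\Omega_k$ to a $2r$-Lipschitz mapping $F_0$ by Kirszbraun's theorem. Let $F(U,V)$ be the average of $HF_0(UH,VH)$ over all such $H$. Then $F$ is $2r$-Lipschitz, equals $x_k$ on $\Omega_k$, and satisfies $F(UH,VH)=HF(U,V)$. The matrices $H$ average to zero, so $F$ has mean zero on each component of $O(n)\times O(n)$.

Suppose $\ell_k<K$. By (3), $\operatorname{tr}P_k^2\le C2^{\ell_k}$. Applying Theorem (8) to each coordinate of $F$ gives, on each component,

$$E|P_kF|^2\le Cr^2\omega_{\ell_k}^2 .$$

Applying it to $|P_kF|$ then gives

$$P(|P_kF|>C_*b_k)\le\exp(-t^22^{\ell_k}),$$

where $C_*$ does not depend on $\Gamma$. Take $\Gamma=\max\{4,\sqrt2(C_*+1)\}$. By (23), outside this exceptional event every point of $\Omega_k$ belongs to $\Omega_{k+1}$.

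If $\ell_k=K$, no exceptional event is needed. In that case (23) gives

$$|x_{k+1}|\le r+k^*C_\Gamma\delta\, tr\le2tr\le4b_{k+1}.$$

Each level below $K$ occurs at most $C$ times before step $k^*$. Hence $P(\Omega_{k^*})\ge1-Ce^{-t^2}$.

On $\Omega_{k^*}$, the bound (21) holds for $k\le k^*$. For $k\ge k^*$ the level is 0. The choice of $c_1$, together with (18) and (19), then gives $\|w_{k+1}\|_0\le\frac12\|w_k\|_0$ by induction. Thus (21) holds for all $k$. ■

Both proofs use (2) only in the ball of radius $Ctr$.

**(24) Corollary.** Let $A$ be Gaussian, assume (1) and (2), and take $\varepsilon_0=1$. For each $\eta\in(0,1)$ there are constants $c_\eta,C_\eta>0$, independent of $n$, with the following property. With probability at least $1-\eta$,

$$|x_k-x^*|\le C_\eta\,r\,2^{-k/2}\qquad\text{for all }k.$$

This holds for iteration (5) if $\gamma r+Lr^2\le c_\eta$, and for iteration (6) if $\gamma r+Lr^2\le c_\eta/\log n$.

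*Proof.* By Theorem (7), the inequalities in (3) hold with $\rho=c\eta$, except with probability $\eta/2$. Condition on $\Sigma$ and take $t^2=\log(C/\eta)$ in Theorems (20) and (22). ■

For example, let the components of $f$ be independent centered Gaussian polynomials with covariance $\xi(\langle x,y\rangle)/n$. Here $\xi$ is a fixed polynomial with nonnegative coefficients, $\xi(0)=0$ and $\xi'(0)=1$. The linear part is Gaussian and independent of the rest. A net argument bounds $\gamma$ and $L$ on the unit ball in terms of $\xi$ alone, except with probability $Ce^{-n}$. Thus, for large $n$, iteration (5) recovers the planted zero from exactly $n$ equations, starting at a distance independent of $n$.

## 4. Limits on the Region of Convergence

In this section $A$ is Gaussian and we return to the original coordinates. The continuous analogue of Newton's method is the initial value problem

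$$x'(\tau)=-J(x)^{-1}f(x),\qquad x(0)=x_0 .$$

It is the limit of the damped Newton method as the damping factors tend to zero. Along a solution, $J$ is nonsingular and $f(x(\tau))=e^{-\tau}f(x_0)$.

Our first example satisfies (2) with $L=0$.

**(25) Theorem.** Let $v$ be a fixed unit vector and let $e=x_0/r$. Put

$$N(x)=\tfrac\gamma2\,q(x)\,v,\qquad q(x)=|x|^2-2\langle x,e\rangle^2 .$$

Except with probability $C(\gamma r+\exp(-c\gamma^2r^2n)+1/n)$, Newton's method started at $x_0$ converges to a zero other than $x^*$, and its continuous analogue breaks down by time $\log2$.

*Proof.* Put $b=A^{-1}v$, $\kappa=\gamma r|b|$ and $u=\langle b,e\rangle/|b|$. Recall that $|b|=\sqrt n/|\zeta|$, with $\zeta$ independent of $u$, and that $Eu^2=1/n$. Outside an event of the stated probability we therefore have

$$\kappa\ge4,\qquad |u|\le\tfrac12,\qquad \kappa|u|\le\tfrac12 .$$

In particular $q(b)=|b|^2(1-2u^2)\ge|b|^2/2$.

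Both methods are unchanged if we replace $f$ by $A^{-1}f(x)=x+\frac\gamma2q(x)b$. The first Newton iterate is $\alpha_1b$, where

$$\alpha_1=-\frac{\gamma r^2}{2(1-\kappa u)} .$$

Later iterates remain on the line through $b$, where they follow Newton's method for the scalar quadratic $\alpha+\frac\gamma2q(b)\alpha^2$. Its derivative at $\alpha_1$ is

$$1-\frac{\kappa^2(1-2u^2)}{2(1-\kappa u)}<0 .$$

Hence the iterates converge to its nonzero root.

For the continuous analogue, any solution of $f(x)=\frac12f(x_0)$ has the form $x=\frac12x_0+\alpha b$, with

$$\tfrac\gamma2q(b)\alpha^2+(1-\tfrac12\kappa u)\alpha+\tfrac18\gamma r^2=0 .$$

The discriminant is $(1-\frac12\kappa u)^2-\frac14\kappa^2(1-2u^2)\le\frac{25}{16}-2<0$, so there is no such $x$. ■

Thus, when $n^{-1/2}\ll\gamma r\ll1$, both forms of Newton's method miss $x^*$ with probability tending to one. By Theorems (7) and (20), iteration (5) with $\varepsilon_0=1$ reaches it with probability tending to one.

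The nonlinearity in Theorem (25) was adapted to $x_0$. The same scale $n^{-1/2}$ appears when it is rotation invariant.

**(26) Theorem.** Let the components of $N$ be independent centered Gaussian quadratic forms with covariance $\langle x,y\rangle^2/n$, independent of $A$, and let $r\le1$.

(a) The continuous analogue converges to $x^*$ with probability at most $\frac12+\frac12(1+2r^2)^{-n/2}$.

(b) There is a standard normal variable $\zeta$ such that, except with probability $e^{-cn}$, the first Newton iterate satisfies $|x_1|\ge r^2\sqrt n/(10|\zeta|)-r/2$.

*Proof.* Use an orthonormal basis beginning with $e=x_0/r$. The entries of $N'(x_0)$ are independent. They have variance $4r^2/n$ in the first column and $2r^2/n$ elsewhere. After rescaling its columns, $J(x_0)$ is therefore a Gaussian matrix, each of whose columns has correlation at most $(1+2r^2)^{-1/2}$ with the corresponding column of $A$.

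The function $\operatorname{sgn}\det$ is odd in each column, so every term of its Hermite expansion has positive degree in every column. Consequently

$$E[\operatorname{sgn}\det A\cdot\operatorname{sgn}\det J(x_0)]\le(1+2r^2)^{-n/2}.$$

Convergence of the continuous analogue to $x^*$ forces the two signs to agree. This proves (a).

For (b), note that $x_1=J(x_0)^{-1}N(x_0)$. Gaussian regression gives

$$N(x_0)=\frac{2r^3}{1+4r^2}\,J(x_0)e+g,$$

where $g$ is independent of $J(x_0)$ and has independent entries of variance $r^4/((1+4r^2)n)$. The coefficient of $J(x_0)e$ is at most $r/2$. The column scalings of $J(x_0)$ are at most $\sqrt5$, so

$$|J(x_0)^{-1}g|\ge\frac{|g|\sqrt n}{\sqrt5\,|\zeta|}.$$

Finally, $|g|\ge r^2/(2\sqrt5)$ except with probability $e^{-cn}$. ■

We next show that the radius for iteration (5) in Corollary (24) has the best possible order. We place the starting point at the origin and let the zero be unknown.

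**(27) Theorem.** Let $v$ be a fixed unit vector, and let $x^*\sim N(0,r^2I/n)$ be independent of $A$. Put

$$f(x)=A(x-x^*)+\tfrac\gamma2|x-x^*|^2v .$$

Any procedure, even a randomized one that is given all the coefficients of $f$, returns $x^*$ with probability at most $\frac12+\frac1{\pi\gamma r}$.

*Proof.* Put $b=A^{-1}v$ and $h=-2b/(\gamma|b|^2)$. Direct expansion shows that the same $f$ arises from the pair

$$\tilde x=x^*+h,\qquad \tilde A=A(I-2bb^T/|b|^2).$$

Choose coordinates in the range with $v$ as the first basis vector. Then $b$ is normal to rows $2,\dots,n$ of $A$. Passing to $\tilde A$ only reverses the component of the first row along this normal. Hence $\tilde A$ is Gaussian, and the correspondence $A\leftrightarrow\tilde A$ is an involution.

Since $|h|=2|\zeta|/(\gamma\sqrt n)$, the total variation distance between the laws of $(A,x^*)$ and $(\tilde A,\tilde x)$ is at most

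$$\frac{\sqrt n\,E|h|}{r\sqrt{2\pi}}=\frac2{\pi\gamma r}.$$

A procedure that returns $x^*$ with probability $p$ thus returns $\tilde x\ne x^*$ with probability at least $p-2/(\pi\gamma r)$. These two probabilities sum to at most one. ■

## 5. Practical Implications

In the Gaussian model the classical ball for Newton's method has radius of order $1/n$. Newton's method can fail from typical starts at distances of order $n^{-1/2}$. Modifying the singular values raises the radius to order one, which cannot be improved.

Each step of (5) or (6) costs one evaluation of $f$ and $J$ and one linear least squares solution. No line search is needed. The only requirement on the initial tolerance is $\varepsilon_0\ge\rho$; for (6), an overestimate enters the radius through a logarithm. By (21) and $\sigma_1\ge\rho/n$, the iterates enter the classical Newton ball after $O(\log(n\varepsilon_0/\rho))$ steps. One may then set $\varepsilon=0$ and obtain quadratic convergence.

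Gay asked how much the choice of tolerance matters. Our proofs rely on lowering it gradually. The directions belonging to the larger singular values are corrected first, and this reduces the error enough for the next group to be corrected safely. Theorem (25) shows what can happen if all directions are corrected at once.

The conclusions concern most starting points, and they cannot concern all. The system in Theorem (27) has a second zero at distance $2|\zeta|/(\gamma\sqrt n)$ from $x^*$, and an iteration started there stays there. For the same reason, the starting error must be independent of the singular vectors; Theorems (20) and (22) do not apply directly to a guess computed from $f$.

We have treated only the modification (4), and not Gay's other two choices. We also leave open whether some logarithmic loss is necessary for iteration (6).
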